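# A sharp dimension bound for exceptional sets in the nonsmooth submersion theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G:R^m\to R^d$ be Lipschitzian near a point at which every matrix in its generalized Jacobian has rank $d$. We show that a homeomorphic change of variables makes $G$ affine near that point, provided that $G$ is directionally differentiable outside a set of Hausdorff dimension zero. Dimension zero cannot be replaced by any positive number. For one fixed, large $d$, with $m=d+3$, and every $s>0$, we construct a Lipschitzian mapping of full rank that is $C^\infty$ outside a compact set of dimension less than $s$, and whose zero set is not a topological manifold.

## 1. INTRODUCTION

The calculus of subgradients treats a Lipschitzian constraint $G(u)\in D$ by means of the qualification

$$\nexists\text{ nonzero } y\in N_D(G(\bar u))\ \text{ with }\ 0\in y\,\partial G(\bar u).\tag{1.1}$$

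Here $N_D$ is Clarke's normal cone, and $\partial G(\bar u)$ is his generalized Jacobian, the convex hull of the limits of $\nabla G(u)$ as $u\to\bar u$. Under (1.1), Rockafellar [16, corollary 7.1.1] estimated the normals to the constraint set just as one would for a smooth system. He singled out the case of equations, $D=\{0\}$ [16, remark 7.2]. Condition (1.1) then says that every matrix in $\partial G(\bar u)$ has rank $d$, and we shall say that $G$ has *full rank* at $\bar u$.

In the smooth case the reason behind such formulas is geometric: $G$ is affine in suitable coordinates, and the constraint set is a manifold. This paper asks how far that geometry survives for Lipschitzian mappings.

It survives for $m=d$, by Clarke's inverse function theorem [8]. For $m>d$ that theorem applies when a single $d$-dimensional subspace is mapped isomorphically by every matrix in $\partial G(\bar u)$. Such a subspace need not exist [4]; see also [10]. Full rank alone is known to give openness (Pourciau [15]), a continuous right inverse (Arutyunov, Izmailov and Zhukovskiy [3]), and approximation by smooth fibrations (Kondo [13]). None of these determines the topology of the solution set.

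Call $u$ a *conical point* of $G$ if

$$G(u+v)-2G(u+\tfrac12v)+G(u)=o(|v|).\tag{1.2}$$

Every point at which a Lipschitzian $G$ has one-sided directional derivatives is conical. If $G$ is Lipschitzian and belongs to $W^{2,m}_{\rm loc}$, then all points are conical. Indeed, Poincaré's inequality shows that every limit of $v\mapsto[G(u+rv)-G(u)]/r$ as $r\downarrow0$ is linear.

**THEOREM 1.1.** Let $G:R^m\to R^d$ be Lipschitzian near $\bar u$ and have full rank at $\bar u$. Suppose the nonconical points near $\bar u$ form a set of Hausdorff dimension zero. Then for each $A\in\partial G(\bar u)$ there is a homeomorphism $\Phi$ of a neighborhood of $0$ onto a neighborhood of $\bar u$ such that
$$\Phi(0)=\bar u,\qquad G(\Phi(z))=G(\bar u)+Az .$$

**COROLLARY 1.1.1.** Let $G$ be locally Lipschitzian, let $D\subset R^d$ be closed and convex, and let (1.1) hold at $\bar u\in E=G^{-1}(D)$. Suppose the nonconical points of $G$ in $E$ form a set of Hausdorff dimension zero. Then near $\bar u$ the set $E$ is a topological manifold, possibly with boundary, of dimension $m-d+\dim D$.

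Both the dimension zero and the Sobolev exponent $m$ are sharp, in the following sense.

**THEOREM 1.2.** There is an integer $d$ with the following property, where $m=d+3$. For each $s\in(0,1)$ there are a Lipschitzian mapping $G:R^m\to R^d$ and a nonempty compact set $Z\subset E=G^{-1}(0)$ such that:

(a) $G$ has full rank at every point;

(b) $Z$ has upper box dimension less than $s$, $G$ is $C^\infty$ outside $Z$, and $G\in W^{2,m-s}_{\rm loc}$;

(c) $E$ is not a topological manifold, with or without boundary, in any neighborhood of any point of $Z$.

Our $d$ is about $2\cdot10^{40}$, and we make no attempt to reduce it. We do not decide whether examples exist with $m-d\ge4$. Nor do we decide whether they exist under the stronger assumption that every choice of one subgradient from each component of $G$ is linearly independent.

Theorem 1.1 is proved in Section 3 by adding the fine structure of $G$ to a linear mapping in stages. Convexity of the generalized Jacobian allows arbitrarily many scales around one chosen point to be added in a single stage, at bounded cost. The choice of that point adapts the heavy path decomposition of trees [18].

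Theorem 1.2 occupies Sections 4–6. Its topological ancestors are Bing's dogbone space [5], its version with straight segments [1], and the ramified constructions described in [9]. Semmes [17] placed self-similar metrics on spaces of this kind. The difficulty here is to obtain one as the zero set of a mapping whose Jacobians lie in a single *convex* set of surjective matrices. The segments of rapidly increasing lengths in Section 4 were suggested by the locally planar drawings of [14].

Throughout, $B(u,r)$ is a closed Euclidean ball and $A^+=A^T(AA^T)^{-1}$. Homology is singular, with real coefficients.

## 2. TECHNICAL PRELIMINARIES

Fix compact convex sets $K\subset\operatorname{int}K'$ of $d\times m$ matrices of rank $d$. Take $L\ge1$ with $|A|,|A^+|\le L$ on $K'$, and put $\Lambda=\exp(3L^2)$. Let $G:R^m\to R^d$ be Lipschitzian with $\nabla G\in K$ almost everywhere.

By a *scale function* we mean a bounded 1-Lipschitzian function $\rho\ge0$ on $R^m$. The set $\{\rho>0\}$ has a Whitney covering by balls $B_i=B(a_i,r_i/20)$, where $r_i=\rho(a_i)$. It has bounded overlap and a subordinate smooth partition of unity with $|\nabla^n\varphi_i|\le cr_i^{-n}$ for $n=1,2$. The constants depend only on $m$ [12, Section 1.4].

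Let $G_i$ be the convolution of $G$ with a standard mollifier of radius $\eta r_i$, and put $R_i=G-G_i$. Given any points $p_i\in B_i$, define the *$\rho$-smoothing*

$$F=\sum_i\varphi_i\,[G_i+R_i(p_i)]\ \text{ on }\{\rho>0\},\qquad F=G\ \text{ elsewhere}.\tag{2.1}$$

**PROPOSITION 2.1.** There are constants $\eta\in(0,1/(12\Lambda))$ and $C$, depending only on $K$ and $K'$, such that on $\{\rho>0\}$

$$|F(u)-G(u)|\le\max_{i:\,u\in B_i}|R_i(u)-R_i(p_i)|\le4L\eta\rho(u),\tag{2.2}$$

$$\nabla F\in K',\qquad|\nabla^2F|\le C/\rho.\tag{2.3}$$

Moreover $F$ is Lipschitzian on $R^m$.

*Proof.* We have $F-G=\sum\varphi_i[R_i(p_i)-R_i]$ and $|R_i|\le L\eta r_i$. Also $|\rho-r_i|\le r_i/20$ on $B_i$. This gives (2.2). Next,
$$\nabla F=\sum\varphi_i\nabla G_i+\sum[R_i(p_i)-R_i]\otimes\nabla\varphi_i .$$
The first sum lies in $K$ and the second is $O(\eta)$, so $\nabla F\in K'$ for small $\eta$. The bound on $\nabla^2F$ follows in the same way from $\sum\nabla^2\varphi_i=0$ and $|\nabla^2G_i|\le cL/(\eta r_i)$. Finally, $F-G$ is continuous, vanishes on $\{\rho=0\}$, and is locally $2L$-Lipschitzian elsewhere. ■

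**PROPOSITION 2.2.** Let $F$ and $F'$ be smooth and satisfy (2.3) on $\{\rho>0\}$, and suppose $|F'-F|\le3L\rho$ everywhere. Then there is an isotopy $\psi_t$, $0\le t\le1$, of $R^m$, starting at the identity and having speed at most $3L^2\rho$, such that
$$[(1-t)F+tF']\circ\psi_t=F .$$
Each $\psi_t$ is bi-Lipschitzian with a constant $M>1$ depending only on $K$ and $K'$, and

$$|\psi_t(u)-u|\le\Lambda\rho(u),\qquad\rho(\psi_t(u))\le\Lambda\rho(u).\tag{2.4}$$

*Proof.* Consider the vector field $-[(1-t)\nabla F+t\nabla F']^+(F'-F)$, extended by zero to $\{\rho=0\}$. It is well defined because $K'$ is convex, and its length is at most $3L^2\rho$. Its derivative is bounded, since the factor $C/\rho$ from the second derivatives multiplies $|F'-F|\le3L\rho$. Its flow has the stated properties, by the chain rule and Gronwall's inequality. ■

The remaining two facts are needed only for theorem 1.2. The first is a weak form of the edge isoperimetric inequality (cf. [11]).

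**PROPOSITION 2.3.** Let $\alpha_1,\dots,\alpha_t$ be linearly independent vectors, and let $P$ be a set of $n\ge1$ vectors. There are at most $n\log_2n$ pairs $(z,i)$ with $z\in P$ and $z+\alpha_i\in P$.

*Proof.* Complete the $\alpha_i$ to a basis. If $n>1$, a threshold on one coordinate splits $P$ into nonempty parts of sizes $a\le b$. At most $a$ of the pairs join the two parts. Since $a\log_2a+b\log_2b+a\le n\log_2n$, the result follows by induction. ■

A metric space is *hyperconvex* if closed balls with centers $y^i$ and radii $r_i$ have a common point whenever $\operatorname{dist}(y^i,y^j)\le r_i+r_j$ for all $i,j$. A Lipschitzian mapping from a subset of a metric space into a hyperconvex space extends to the whole space with the same constant [2]. The next fact is a case of known results on square complexes [7]; we include a proof.

**PROPOSITION 2.4.** Consider a finite triangle-free graph with vertex set $V$. Let $Q$ consist of the vectors in $[0,1]^V$ whose support is contained in an edge. With the $\ell^1$ metric, $Q$ is hyperconvex.

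*Proof.* By compactness it suffices to treat finitely many balls. Put $g_i=|y^i|_1-r_i$. The hypothesis reads $g_i+g_j\le2|y^i\wedge y^j|_1$. Choose $k$ maximizing $g_k$, and an edge $e$ containing the support of $y^k$. Let $\bar y^i$ be the restriction of $y^i$ to $e$.

The $i$th ball meets the square $[0,1]^e$ in the ball with center $\bar y^i$ and radius $|\bar y^i|_1-g_i$. The square is hyperconvex, being a nonexpansive retract of $\ell^1_2\cong\ell^\infty_2$. So it is enough to show $g_i+g_j\le2|\bar y^i\wedge\bar y^j|_1$ for all $i,j$, including $i=j$.

This is the hypothesis, unless the supports of $y^i$ and $y^j$ share a vertex outside $e$. In that case the absence of triangles makes $\bar y^i$ and $\bar y^j$ multiples of one coordinate vector, say with $\bar y^i\le\bar y^j$. Then
$$g_i+g_j\le g_i+g_k\le2|y^i\wedge y^k|_1\le2|\bar y^i|_1 .\qquad■$$

## 3. BASIC THEOREM ON CHANGES OF VARIABLES

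**THEOREM 3.1.** Let $G$, $K$ and $K'$ be as in Section 2, and suppose $G-A$ is bounded for some $A\in K$. Choose $s_0>0$ with $2^{1/(2s_0)}>M$. Let $S$ be any set of $s_0$-dimensional Hausdorff measure zero. Then there is a continuous mapping $\Phi$ of $R^m$ onto itself, at bounded distance from the identity, such that $G\circ\Phi=A$, and such that $\Phi^{-1}(u)$ is a single point whenever $u$ is conical or $u\in S$.

*Proof.* Set $F_0=A$ and $\varepsilon_0=1$. Given $F_j$, define the scale function

$$\rho_{j+1}=\frac{|F_j-G|}{2L}+\varepsilon_j,\tag{3.1}$$

and let $F_{j+1}$ be a $\rho_{j+1}$-smoothing of $G$. The points $p_i$ will be specified below. For $j\ge1$ take
$$\varepsilon_j=\min\{(2M)^{-j},\ \eta\inf\rho_j/j\}>0 .$$
By (2.2), $\rho_{j+1}\le3\eta\rho_j$ for $j\ge1$, and $|F_{j+1}-F_j|\le3L\rho_{j+1}$ for $j\ge0$.

Proposition 2.2 therefore applies to $F_j$ and $F_{j+1}$ with the scale function $\rho_{j+1}$. Composing the resulting mappings, we obtain $M^j$-bi-Lipschitzian homeomorphisms $\Phi_j$ with $F_j\circ\Phi_j=A$.

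Fix $z$, and write $u_j=\Phi_j(z)$ and $t_j=\rho_{j+1}(u_j)$. By (2.4),
$$|u_{j+1}-u_j|\le\Lambda t_j,\qquad t_{j+1}\le3\eta\Lambda t_j\le t_j/4 .$$
Hence $\Phi_j$ converges uniformly to a mapping $\Phi$ with $G\circ\Phi=A$. It is at bounded distance from the identity, and so it is onto. For $j\ge1$ we also have $|\Phi(z)-u_j|\le2\Lambda t_j\le\rho_j(u_j)/2$, which implies $|\Phi(z)-u_j|\le\rho_j(\Phi(z))$. Consequently

$$\operatorname{diam}\Phi^{-1}(u)\le2M^j\rho_j(u)\qquad\text{for all }u\text{ and all }j\ge1.\tag{3.2}$$

We now choose the points $p_i$ used in forming $F_j$.

*Even $j$.* Put
$$\delta(p,r)=r^{-1}\max_{|v|\le r}|G(p+v)-2G(p+\tfrac12v)+G(p)|,$$
and let $p_i$ minimize $\delta(\cdot,r_i)$ over $B_i$. Take $u\in B_i$ and $|v|\le\eta r_i$. The segments $[u,p_i+v]$ and $[p_i,u+v]$ have the same midpoint. Subtracting the two corresponding second differences gives
$$|G(u+v)-G(u)-G(p_i+v)+G(p_i)|\le2r_i\delta(u,r_i).$$
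Averaging over $v$ yields $|R_i(u)-R_i(p_i)|\le2r_i\delta(u,r_i)$.

If $u$ is conical, it follows from (2.2) and (3.1) that $\rho_{j+1}(u)/\rho_j(u)\to0$ along even $j$. Then $M^j\rho_j(u)\to0$, and $\Phi^{-1}(u)$ is a point by (3.2).

*Odd $j$.* For each $n$, cover $S$ by balls whose radii satisfy $\sum r^{s_0}<2^{-n}$. Place a mass $r^{s_0}$ at the center of each of these balls. The resulting finite measure $\mu$ has the property that

$$\text{for each }u\in S,\quad\mu(B(u,r))\ge r^{s_0}\ \text{ for arbitrarily small }r>0.\tag{3.3}$$

Let $B_i^*=B(a_i,r_i/10)$. If $\mu(B_i^*)=0$, choose $p_i$ arbitrarily. Otherwise let $p_i$ minimize over $B_i$ the 1-Lipschitzian function
$$\varrho_i(u)=\inf\{r:\ \mu(B(u,r)\cap B_i^*)>\tfrac12\mu(B_i^*)\}.$$
Two balls that each carry more than half the mass of $B_i^*$ must meet. Thus $|u-p_i|\le2\varrho_i(u)$ for $u\in B_i$.

Fix $u\in S$ and put $\mu_j=\mu(B(u,\rho_j(u)/4))$, a nonincreasing sequence. If $\rho_{j+1}(u)\le2\varepsilon_j$ for infinitely many $j$, then (3.2) finishes the proof. Suppose this is not so, and let $j$ be large and odd.

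The mappings $R_i$ are $2L$-Lipschitzian. Hence some ball $B_i$ containing $u$ satisfies $\rho_{j+1}(u)\le|u-p_i|+\varepsilon_j$, and therefore $\rho_{j+1}(u)/4<|u-p_i|/2$. Also
$$B(u,\rho_{j+1}(u)/4)\subset B_i^*\subset B(u,\rho_j(u)/4).$$
It follows that $\mu_{j+1}\le\mu(B_i^*)/2\le\mu_j/2$. Thus $\mu_j=O(2^{-j/2})$.

For a small radius $r$ as in (3.3), choose $j$ with $\rho_{j+1}(u)<4r\le\rho_j(u)$. Then
$$\rho_{j+1}(u)\le4\mu_j^{1/s_0}=O(2^{-j/(2s_0)}).$$
This holds for arbitrarily large $j$. By (3.2) and the choice of $s_0$, the set $\Phi^{-1}(u)$ is a point. ■

The mapping $\Phi$ is proper. It therefore restricts to a homeomorphism over any set whose points have single preimages.

*Proof of theorem 1.1.* Assume $\bar u=0$ and $G(0)=0$. Choose compact convex neighborhoods $K_0$, $K$, $K'$ of $\partial G(0)$, each in the interior of the next, all consisting of matrices of rank $d$. On some ball about $0$ we have $\nabla G\in K_0$.

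Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in that ball and equal to $1$ near $0$. Letting it vary slowly in $\log|u|$, we can make $\sup|u||\nabla\chi(u)|$ as small as we wish. The mapping $\chi G+(1-\chi)A$ then has its Jacobians in $K$. Apply theorem 3.1 to it, with $S$ the given exceptional set. Finally translate the variable by $\Phi^{-1}(0)\in\ker A$. ■

*Proof of corollary 1.1.1.* Assume $0\in\operatorname{ri}D$. Let $P$ and $P'$ be the orthogonal projections onto the span of $D$ and onto its orthogonal complement. Put $g(w)=\gamma_D(Pw)-1$, where $\gamma_D$ is the gauge of $D$, and consider
$$H(u,w)=(G(u)-w,\ P'w,\ g(w))$$
near $(\bar u,G(\bar u))$. Omit the last component if $G(\bar u)\in\operatorname{ri}D$.

Suppose $(y,y',t)$ annihilates a matrix in $\partial H$ at that point. We may take $t\ge0$. Then $0\in y\,\partial G(\bar u)$ and $y=y'+t\zeta$ for some $\zeta\in\partial g(G(\bar u))$. Thus $y\in N_D(G(\bar u))$, and (1.1) gives $y=0$. Since $\zeta$ is nonzero and orthogonal to $y'$, also $t=0$ and $y'=0$. So $H$ has full rank.

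Locally, the graph of $G$ over $E$ is the preimage under $H$ of a half-line (of the origin, if $g$ is omitted). All its points are conical for $H$, apart from a set of dimension zero. After a cutoff as above, theorem 3.1 identifies it locally with a half-space or a subspace of the stated dimension. ■

## 4. A GRAPH THAT LINKS WITH COPIES OF ITSELF

We turn to theorem 1.2. The plan is to replace each edge of a graph in $R^3$ by a small copy of the whole graph, and to repeat this indefinitely. Copies belonging to adjacent edges are to be linked. Small copies cannot do this in $R^3$, but they will do it in the set $E$. This section supplies the finite geometry.

Let $\Delta=10^5$. Join each point $(a,0)\in R^2\times R$, where $a\in\{1,\dots,\Delta\}\times\{1,\dots,\Delta^2\}$, to the points $(a+(l,l^2),1)$ for $l=1,\dots,\Delta$. This defines a bipartite graph with vertex set $V$ and edge set $\mathcal E$, and

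$$N:=|\mathcal E|=\Delta^4,\qquad|V|\le5\Delta^3,\qquad N>64\,|V|\log_2(N|V|).\tag{4.1}$$

Orient the edges upward, and call $l=l(e)$ the *label* of the edge $e$. Edges at one vertex have distinct labels. There are no 4-cycles, because a nonzero difference $(l-j,l^2-j^2)$ determines $l$ and $j$.

Write $(d_e,1)$ for the vector of $e$, and put $\xi_l(a)=2la_1-a_2$. Then $\xi_{l(e)}(d_e-d_f)=(l(e)-l(f))^2$. Now perturb the vertices horizontally, slightly and generically, so that:

* the straight edges form an embedded graph $\Gamma\subset R^3$;
* the vertices have distinct first coordinates;
* $\xi_{l(e)}(d_e-d_f)\ge\frac12$ for distinct adjacent edges $e,f$.

Give $\Gamma$ the path metric with edges of length $1$. Let $\Gamma_v$ be the open ball of radius $5/2$ about the vertex $v$; it is a tree. Let $\Gamma_e$ be the open $3/2$-neighborhood of the edge $e$; it is connected, and it lies in $\Gamma_v$ for both ends $v$ of $e$. We regard $H_1(\Gamma)$ as a subspace of $R^{\mathcal E}$.

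**PROPOSITION 4.1.** There exist:

* invertible linear mappings $S_{i,l}$ of $R^3$, for $i\in\{0,1\}$ and $1\le l\le\Delta$;
* points $q^i_{e,v}\in R^3$, for each end $v$ of each edge $e$;
* compact polyhedral regular neighborhoods $T'\subset\operatorname{int}T$ of $\Gamma$, with a deformation retraction $\pi:T\to\Gamma$;
* compact convex neighborhoods $D_e\subset\operatorname{int}T'$ of the edges,

with the following properties. Fix any $S=S_{i,l}$, and write $q_{e,v}=q^i_{e,v}$ and $T_{e,v}=S_{1-i,l(e)}T-q_{e,v}$.

(a) Every convex subset of $T$ that meets $D_e$ is mapped by $\pi$ into $\Gamma_e$.

(b) For each vertex $v$ there is a bilinear form $\beta_v$ on $R^{\mathcal E}$ with $\beta_v(\nu,\nu)>0$ for $\nu\ne0$, such that the following holds. If $e$ and $f$ meet at $v$ and $l(e)<l(f)$, then $T_{e,v}$ and $T_{f,v}$ are disjoint, and cycles in them representing $\nu,\nu'\in H_1(\Gamma)$ have linking number $\pm\beta_v(\nu,\nu')$.

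(c) Suppose $g$ and $f$ are edges other than $e$ that meet $e$ at its lower end $v_0$ and its upper end $v_1$, respectively. Then some linear function is positive on both of the sets
$$Sf-Sg\qquad\text{and}\qquad T_{f,v_1}+q_{e,v_1}-q_{e,v_0}-T_{g,v_0}.$$

*Proof.* Put $b_l=10^l(1,2l-1)$. Then $\xi_l(b_j)=10^j(2l-2j+1)$, so

$$\xi_l(b_l)=10^l,\qquad\xi_l(b_j)\le0.3\cdot10^l\quad(j\ne l).\tag{4.2}$$

Let $I_0a=(a_1,a_2,0)$ and $I_1a=(0,a_2,a_1)$. We choose small positive numbers $\kappa,\varepsilon,\sigma$, in that order. Put $\zeta_v=\kappa$ at lower vertices and $\zeta_v=1-\kappa$ at upper ones, and define
$$S_{i,l}(a,\zeta)=\sigma I_ia+\zeta I_{1-i}b_l,\qquad q^i_{e,v}=S_{1-i,l(e)}\big((-l(e)\varepsilon,0),\zeta_v\big).$$
Interchanging the first and third coordinates interchanges $I_0$ and $I_1$, so we may assume $i=0$. In $T_{e,v}$, the point $(a,\zeta)\in T$ is then placed at

$$\big((\zeta-\zeta_v)b_{l(e)}+\sigma(0,a_2),\ \ \sigma(a_1+l(e)\varepsilon)\big)\in R^2\times R.\tag{4.3}$$

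We first prove (b) and (c) with $\Gamma$ in place of $T$.

For all but finitely many $\kappa$, the edges of $\Gamma$ cross the level $\zeta=\zeta_v$ at points with distinct first coordinates. This orders the edges linearly; call the order $\preceq$. Take $\Delta\varepsilon$ smaller than every gap between these coordinates.

Consider the copies of $\Gamma$ belonging to $e$ and $f$ in (b). The vectors $b_{l(e)}$ and $b_{l(f)}$ are independent. By (4.3), for small $\sigma$ the horizontal projections of an edge $h$ of the first copy and an edge $h'$ of the second cross exactly once. They do so at parameters $\zeta_v+O(\sigma)$, and the orientation of the crossing does not depend on $h,h'$. The edge $h'$ passes strictly above $h$ if $h\preceq h'$, and strictly below otherwise. Hence the copies are disjoint, and the linking number is $\pm\beta_v(\nu,\nu')$ with
$$\beta_v(\nu,\nu')=\sum_{h\preceq h'}\nu_h\nu'_{h'} .$$
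This form satisfies $2\beta_v(\nu,\nu)=\sum\nu_h^2+(\sum\nu_h)^2$.

For (c), put $\xi=\xi_{l(e)}$ and $\Xi(a,\zeta)=\xi(a-\zeta d_e)+\zeta/2$. Then $\Xi(d_e,1)=\frac12$, while $\Xi(d_f,1)\le0$ and $\Xi(d_g,1)\le0$. Every point of $f-g$ has the form $(d_e,1)-t(d_f,1)-t'(d_g,1)$ with $t,t'\ge0$. So the function $\sigma\,\Xi\circ S^{-1}$ is positive on $Sf-Sg$.

This function has bounded norm as $\sigma\to0$, and it takes the value $\xi(a)$ at $I_0a$. Its values on the second set in (c) are therefore
$$\xi\big((1-2\kappa)b_{l(e)}-tb_{l(f)}-t'b_{l(g)}\big)+O(\sigma),\qquad t,t'\in[-\kappa,1].$$
By (4.2) these are at least $0.4\cdot10^{l(e)}-O(\kappa+\sigma)$, which is positive.

Properties (b) and (c) persist when $\Gamma$ is thickened to a sufficiently thin $T$. To obtain (a), let $T$ shrink to $\Gamma$ and $D_e$ to $e$, with $\pi$ moving points less and less. A Hausdorff limit of convex sets as in (a) is a convex subset of $\Gamma$ that meets $e$. Adjacent edges are not collinear, so this limit lies in a single edge, and hence in the open set $\Gamma_e$. Thus (a) holds when $T$ and $D_e$ are thin enough. ■

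## 5. CONSTRUCTION OF THE MAPPING

Let $\lambda\in(0,\frac12)$ be small. Through the proof of proposition 5.1, all constants are independent of $\lambda$.

A *word* $\omega$ is a finite sequence of edges of $\Gamma$, and $|\omega|$ is its length. Its *type* is $(i,h)$, where $i=|\omega|\bmod2$ and $h$ is its last letter. The empty word is assigned an arbitrary last letter. For such a word put
$$S_\omega=\lambda^{|\omega|}S_{i,l(h)},\qquad T_\omega=S_\omega T,\qquad T'_\omega=S_\omega T'.$$
Let $\Sigma_\omega$ be the union of the boundaries of $T_\omega$ and $T'_\omega$.

**The norms.** Let $\mathcal C$ be the graph with vertex set $\{o\}\cup V\cup\mathcal E$ and with arcs $[o,v]$ for $v\in V$ and $[v,e]$ for each end $v$ of $e$. Its diameter is at most $4$. Take one copy of $\mathcal C$ for each of the $2N$ types. Let $\mathbf C$ be the space of real 1-chains of their disjoint union, with the $\ell^1$ norm, and let $\operatorname{bd}$ be the boundary operator.

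Let $Y=\operatorname{bd}\mathbf C$, with the quotient norm. Its dimension $d=2N(N+|V|)$ does not depend on $\lambda$. Define a linear mapping $w:\mathbf C\to R^3$ by setting, in the copy of type $(i,h)$,
$$w[o,v]=S_{i,l(h)}v,\qquad w[v,e]=-\lambda q^i_{e,v}.$$
Fix $\tau>0$ with $9\tau\|w\|\le1$ for all $\lambda$. Give $X=R^3\times Y$ the norm

$$\|(x,u)\|=\min\{\|c\|+\tau|x+wc|:\ \operatorname{bd}c=u\}.\tag{5.1}$$

Among the chains of least $\ell^1$ norm with boundary $u$, let $c(u)$ be the one of least Euclidean norm. The mapping $u\mapsto c(u)$ is odd. It is continuous, because nonempty solution sets of linear inequalities depend continuously on their right sides [19]. Note that

$$\|(x,u)\|\ge\|u\|,\qquad\|(-wc(u),u)\|=\|u\|.\tag{5.2}$$

So the projection $\Pi:X\to Y$ maps the unit ball onto the unit ball. Its adjoint is an isometry, and consequently

$$\Pi-P\ \text{ is surjective for every linear }P:X\to Y\text{ with }\|P\|<1.\tag{5.3}$$

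**A hyperconvex space.** Let $Q$ be the space of proposition 2.4 for the graph $\Gamma$. Let $1_e\in Q$ be the indicator of the two ends of $e$. Define $\mathbf Q$ to consist of the families $y=(y_\omega)$, $y_\omega\in Q$, in which $y_{\omega e}\ne0$ implies $y_\omega=1_e$. Give it the metric
$$\operatorname{dist}(y,y')=\sum_\omega\lambda^{|\omega|}|y_\omega-y'_\omega|_1 .$$
Thus $\mathbf Q$ is a compact tree of scaled copies of $Q$. The origin of copy $\omega e$ is attached at the point $1_e$ of copy $\omega$. Let $o_\omega\in\mathbf Q$ denote the origin of copy $\omega$.

The space $\mathbf Q$ is hyperconvex. Indeed, a union of two hyperconvex spaces at one point is hyperconvex: if some ball misses the junction, replace each ball centered on the other side by its trace on this side. Hence the finite truncations of $\mathbf Q$ are hyperconvex. The projections onto them are nonexpansive and converge uniformly to the identity, so compactness gives the assertion.

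The coordinatewise median of three points of $\mathbf Q$ lies in $\mathbf Q$, because $\Gamma$ has no triangles. It depends continuously on the three points, and it lies metrically between any two of them.

Define a mapping from $Q$ to the 0-chains of $\mathcal C$ by
$$j(y)=\sum_vy_v([v]-[o])+\sum_{e=vv'}y_vy_{v'}([e]-[v]-[v']+[o]).$$
Then $j(0)=0$ and $j(1_e)=[e]-[o]$. On the square of $e=vv'$, the derivative of $j$ in $y_v$ is the boundary of $(1-y_{v'})[o,v]+y_{v'}[v',e]$, a chain of norm $1$. Joining two points of $Q$ through their coordinatewise minimum, we see that $j$ is 1-Lipschitzian for the quotient norm. Hence so is
$$J:\mathbf Q\to Y,\qquad Jy=\sum_\omega\lambda^{|\omega|}j(y_\omega),$$
where each term is placed in the copy of $\mathcal C$ given by the type of $\omega$.

For $y,y'\in\mathbf Q$ put
$$W(y,y')=\{wc:\ \operatorname{bd}c=Jy'-Jy,\ \|c\|\le\operatorname{dist}(y,y')\}.$$
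This set is convex, and it has the continuous selection $\varpi(y,y')=wc(Jy'-Jy)$. Both $W$ and $\varpi$ change sign when their arguments are interchanged. Moreover

$$W(y,y'')+W(y'',y')\subset W(y,y')\quad\text{whenever }y''\text{ lies between }y\text{ and }y'.\tag{5.4}$$

**PROPOSITION 5.1.** For small $\lambda$ the following hold.

(a) $\operatorname{co}T_{\omega e}+W(o_\omega,o_{\omega e})\subset S_\omega D_e$.

(b) For $e\ne f$, the distance between $T_{\omega e}$ and $T_{\omega f}+W(o_{\omega e},o_{\omega f})$ is at least $c_0\lambda^{|\omega|+1}$, where $c_0>0$. If $e$ and $f$ meet at $v$, then this set $W$ is a single point, and the two sets form a translate of the pair $\lambda^{|\omega|+1}T_{e,v}$, $\lambda^{|\omega|+1}T_{f,v}$.

(c) The assignment $(x,Jo_\omega)\mapsto o_\omega$, for all words $\omega$ and all $x\in\Sigma_\omega$, is well defined and has a Lipschitz constant $k<1$.

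*Proof.* The chains that occur in (a) and (b) are $\lambda^{|\omega|}$ times convex combinations of shortest paths in one copy of $\mathcal C$. We divide by this factor and use the notation of proposition 4.1.

The shortest paths from $o$ to $e$ have $w$-values $Sv+O(\lambda)$, with $v$ an end of $e$. This proves (a).

If $e$ and $f$ meet at $v$, the only shortest path between them passes through $v$. Its value is $\lambda(q_{e,v}-q_{f,v})$, and proposition 4.1(b) applies.

Now consider two disjoint edges $g$ and $f$. The shortest paths from $g$ to $f$ through $o$ have values in $Sf-Sg+O(\lambda)$. The compact convex set $Sf-Sg$ does not contain $0$, so (b) follows if there are no other shortest paths. There is another only when an edge $e$ joins $g$ and $f$. That edge is unique, since there are no 4-cycles. After interchanging $f$ and $g$ if necessary, we are in the situation of proposition 4.1(c). The linear function given there is at least a positive multiple of $\lambda$ on all the differences in question, and hence on their convex hull. This proves (b).

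For (c), let $p=(x,Jo_\alpha)$ and $p'=(x',Jo_{\alpha'})$, where $x\in\Sigma_\alpha$, $x'\in\Sigma_{\alpha'}$ and $\alpha\ne\alpha'$. Let $\omega$ be the longest common prefix of the two words. Put $n=|\omega|$ and $\ell=\operatorname{dist}(o_\alpha,o_{\alpha'})\le8\lambda^n$.

Suppose first that both words have length at most $n+2$. Then $Jo_{\alpha'}-Jo_\alpha$ involves at most three words, of the form $\omega$, $\omega e$, $\omega f$, and *their types are distinct*. So this vector has norm $\ell$, and $W(o_\alpha,o_{\alpha'})$ is the sum of the corresponding sets from (a) and (b). Those two assertions, together with $D_e\subset\operatorname{int}T'$ when one of the words is $\omega$, give

$$|x'-x+wc^*|\ge c_1\lambda^{n+1}\tag{5.5}$$

for some $c_1>0$ and every chain $c^*$ of norm $\ell$ with boundary $Jo_{\alpha'}-Jo_\alpha$.

Let $c$ be any chain with this boundary. In each copy of $\mathcal C$, decompose it without cancellation into paths and cycles. Delete the cycles, and replace each path that is not shortest by a shortest one. Shortest paths have length at most $4$, and the others are longer by at least $1$. So the result is a chain $c^*$ as above with $\|c-c^*\|\le9(\|c\|-\ell)$. From (5.1), (5.5) and the choice of $\tau$ we obtain
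$$\|p'-p\|\ge\ell+\tau c_1\lambda^{n+1}.$$

If a word is longer than $n+2$, truncate it to that length, and replace the corresponding point by any point belonging to the truncated word. This changes $\|p'-p\|$ and $\ell$ by $O(\lambda^{n+2})$. For small $\lambda$ we conclude in all cases that
$$\|p'-p\|\ge\ell+\tfrac12\tau c_1\lambda^{n+1}\ge(1+\tau c_1\lambda/16)\,\ell .\qquad■$$

Fix such a $\lambda$, so small that also $\log N/\log(1/\lambda)<s$. By hyperconvexity, the assignment in (c) extends to a $k$-Lipschitzian mapping $r:X\to\mathbf Q$. Define
$$G_0=\Pi-J\circ r,\qquad E_0=G_0^{-1}(0).$$
The set $E_0$ contains every $\Sigma_\omega\times\{Jo_\omega\}$. Each $p\in E_0$ has the form $(x_p,Jy_p)$ with $y_p=r(p)$. Furthermore

$$x_p\notin x_q+W(y_p,y_q)\qquad\text{for distinct }p,q\in E_0.\tag{5.6}$$

Otherwise (5.1) would give $\|q-p\|\le\operatorname{dist}(y_p,y_q)\le k\|q-p\|$.

**Smoothing.** Let $Z\subset E_0$ be the compact set of limits of $(0,Jo_\omega)$ as $\omega$ runs through the prefixes of an infinite word. It is covered by $N^n$ balls of radius $O(\lambda^n)$, so its upper box dimension is less than $s$.

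Identify $X$ with $R^{d+3}$ and $Y$ with $R^d$, and fix $k'\in(k,1)$. By (5.3), Section 2 applies to $G_0$ with
$$K=\{\Pi-P:\|P\|\le k\},\qquad K'=\{\Pi-P:\|P\|\le k'\}.$$
Let $\rho=\min\{1,\operatorname{dist}(\cdot,Z)\}$, and let $F_j$ be a $2^{-j}\rho$-smoothing of $G_0$, for $j\ge0$. The mapping of theorem 1.2 is
$$G=F_0,\qquad E=G^{-1}(0).$$

Assertion (a) of that theorem holds because $\nabla G\in K'$ outside the null set $Z$, and null sets may be ignored in forming $y\,\partial G$ [6, Sections 2.5 and 2.6]. For (b), the dimension bound makes $\rho^{-(m-s)}$ locally integrable. Almost every line parallel to a coordinate axis misses $Z$. So (2.3) gives $G\in W^{2,m-s}_{\rm loc}$.

Apply proposition 2.2 to each pair $F_j,F_{j+1}$, and concatenate the isotopies into a family $\Phi_t$, $0\le t<\infty$. The speed on the $j$th interval is $O(2^{-j}\rho)$. Hence $\Phi_t$ converges uniformly, and $\rho$ changes by a bounded factor along each trajectory. The limit restricts to a continuous mapping

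$$\phi:E\to E_0,\qquad|\phi(p)-p|\le C'\rho(\phi(p)).\tag{5.7}$$

Each $\Phi_t(E)$ is the zero set of a mapping that differs from $\Pi$ by a $k'$-Lipschitzian one.

## 6. TOPOLOGY OF THE SOLUTION SET

It remains to prove theorem 1.2(c). For points $p=(x,u)$ and $q=(x',u')$ of $X$, put
$$\theta(p,q)=x'-x+wc(u'-u)\in R^3 .$$
This mapping is continuous and antisymmetric. If it vanishes, then $\|q-p\|=\|u'-u\|$ by (5.2). That is impossible for distinct zeros of a mapping that differs from $\Pi$ by a strict contraction. Hence $\theta\ne0$ for distinct points of $E$, of any $\Phi_t(E)$, or of $E_0$.

For 1-cycles $\gamma,\gamma'$ in $E$ with disjoint supports, let $\operatorname{lk}(\gamma,\gamma')$ be the degree of $\theta/|\theta|$ on $\gamma\times\gamma'$. It is bilinear, and it vanishes when $\gamma'$ bounds a chain in $E$ that misses $\gamma$.

For $q\in E_0$, define the set of *positions of $q$ seen from $\omega$*, and one such position, by
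$$P_\omega(q)=x_q+W(o_\omega,y_q),\qquad\chi_\omega(q)=x_q+\varpi(o_\omega,y_q).$$
If $P_\omega(q)$ contains a boundary point $x$ of $T_\omega$, then (5.6) forces $q=(x,Jo_\omega)$, so $P_\omega(q)=\{x\}$. By convexity,

$$P_\omega(q)\ \text{ either lies in }\operatorname{int}T_\omega\text{ or is disjoint from it}.\tag{6.1}$$

We use the same symbols on $E$, after composition with $\phi$. Define
$$U_\omega=\{q\in E:\ \chi_\omega(q)\in\operatorname{int}T_\omega\},\qquad\pi_\omega=\pi\circ S_\omega^{-1}\circ\chi_\omega:\ U_\omega\to\Gamma .$$
The sets $U_\omega$ are open in $E$.

**PROPOSITION 6.1.**

(a) $U_\omega$ lies within $O(\lambda^{|\omega|})$ of each point of $Z$ defined by an infinite word that begins with $\omega$.

(b) $\pi_\omega$ maps $H_1(U_\omega)$ onto $H_1(\Gamma)$.

(c) For each $\omega$ and $e$ there is a closed set $C_e$ with $U_{\omega e}\subset C_e\subset U_\omega$ and $\pi_\omega(C_e)\subset\Gamma_e$. Cycles in $U_{\omega e}$ have linking number zero with cycles in $E\setminus C_e$.

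(d) Suppose $e$ and $f$ meet at $v$ and $l(e)<l(f)$. Then $U_{\omega e}$ and $U_{\omega f}$ are disjoint, and for cycles $\gamma,\gamma'$ in them
$$\operatorname{lk}(\gamma,\gamma')=\pm\beta_v([\pi_{\omega e}\gamma],[\pi_{\omega f}\gamma']).$$

*Proof.* (a) Let $q\in\phi(U_\omega)$ and $p\in\Sigma_\omega\times\{Jo_\omega\}$. By (5.1),
$$\|q-p\|\le\operatorname{dist}(o_\omega,y_q)+\tau\operatorname{diam}T_\omega\le k\|q-p\|+\tau\operatorname{diam}T_\omega .$$
This proves the assertion for $\phi(U_\omega)$, and (5.7) transfers it to $U_\omega$.

(b) Loops on the boundary of the handlebody $T'_\omega$ generate $H_1(T_\omega)$. Regard such a loop $\gamma$ as lying in $\Sigma_\omega\times\{Jo_\omega\}\subset E_0$. By (5.2), the step
$$p\mapsto p-\big(-wc(F_j(p)),\,F_j(p)\big)$$
has length $\|F_j(p)\|$ and reduces $\|F_j\|$ by the factor $k'$. Its iterates converge to a continuous retraction $\mathcal R_j$ onto $F_j^{-1}(0)=\Phi_j(E)$, which moves the points of $\gamma$ by $O(2^{-j})$. The loops $\Phi_j^{-1}\mathcal R_j\gamma$ lie in $E$, and their images under $\phi$ converge uniformly to $\gamma$. For large $j$ they therefore lie in $U_\omega$, and $\chi_\omega$ maps them to the class of $\gamma$.

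For the other two assertions we use medians twice. First we claim that

$$\operatorname{lk}(\gamma,\gamma')=\operatorname{lk}_{R^3}(\chi_\alpha\gamma,\chi_\alpha\gamma')\qquad\text{for cycles }\gamma\text{ in }U_\alpha,\ \gamma'\text{ in }E\setminus U_\alpha.\tag{6.2}$$

The images of the two cycles under $\phi$ are disjoint. The homotopy $\Phi_t$ therefore allows us to compute the degree on those images. Take $p$ on $\phi\gamma$ and $q$ on $\phi\gamma'$, and let $y$ be the median of $o_\alpha,y_p,y_q$. Put
$$\hat p=x_p+\varpi(o_\alpha,y)+\varpi(y,y_p),\qquad\hat q=x_q+\varpi(o_\alpha,y)+\varpi(y,y_q).$$
By (5.4), both $\theta(p,q)$ and $\hat q-\hat p$ lie in $x_q-x_p+W(y_p,y_q)$. This convex set misses $0$ by (5.6). Likewise, both $\hat q-\hat p$ and $\chi_\alpha(q)-\chi_\alpha(p)$ lie in $P_\alpha(q)-P_\alpha(p)$, which misses $0$ by (6.1). Two linear homotopies now give (6.2).

Second, given words $\alpha$ and $\alpha'$, let $y$ be the median of $o_\alpha,o_{\alpha'},y_q$. Put $\hat\chi_\alpha(q)=x_q+\varpi(o_\alpha,y)+\varpi(y,y_q)$, and define $\hat\chi_{\alpha'}$ in the same way. These mappings are continuous, and

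$$\hat\chi_\alpha\in P_\alpha,\qquad\hat\chi_{\alpha'}\in P_{\alpha'},\qquad\hat\chi_\alpha-\hat\chi_{\alpha'}\in W(o_\alpha,o_{\alpha'}).\tag{6.3}$$

By (6.1), we may replace $\chi_\alpha$ by $\hat\chi_\alpha$ on either cycle in (6.2).

(c) Use (6.3) for the pair $\omega,\omega e$, and let $C_e=\{q\in E:\hat\chi_{\omega e}(q)\in\operatorname{co}T_{\omega e}\}$. This closed set contains $U_{\omega e}$. For $q\in C_e$, proposition 5.1(a) shows that $P_\omega(q)$ meets $S_\omega D_e$. Hence $q\in U_\omega$ by (6.1), and $\pi_\omega(q)\in\Gamma_e$ by proposition 4.1(a). A cycle outside $C_e$ is mapped by $\hat\chi_{\omega e}$ outside a convex set containing $T_{\omega e}$. Its linking number with cycles in $U_{\omega e}$ is therefore zero, by (6.2).

(d) Use (6.3) for the pair $\omega e,\omega f$. By proposition 5.1(b), $\hat\chi_{\omega e}$ differs from $\hat\chi_{\omega f}$ by a constant, and it maps $U_{\omega f}$ into the translate of $T_{\omega f}$ described there. This gives the disjointness. The formula follows from (6.2) and proposition 4.1(b). ■

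Call an open set $O\subset E$ *simple* if it is locally path connected and $H_1(O)=0$. Let $H_\omega(O)\subset H_1(\Gamma)$ be the image of $H_1(O\cap U_\omega)$ under $\pi_\omega$. Say that $O$ *captures* $\omega$ if $\dim H_\omega(O)\ge N/8$.

**PROPOSITION 6.2.** If a simple set $O$ captures $\omega e$ for at least $N/4$ edges $e$, then it captures $\omega$.

*Proof.* Suppose not. Let $\alpha_e$ be the class of the edge $e$ in $R^{\mathcal E}/H_\omega(O)$. Among the edges in the hypothesis we can choose a set $\mathcal F$ with $|\mathcal F|>N/8$ whose classes $\alpha_e$ are linearly independent.

Consider the vector-valued 1-form on $\Gamma$ that is constant on each edge $e$ and has integral $\alpha_e$ there. Its integral vanishes along the $\pi_\omega$-image of every loop in $O\cap U_\omega$. Its pullback therefore has a primitive $h$ on $O\cap U_\omega$. On the tree $\Gamma_v$, the form itself has a primitive $h_v$ with $h_v(v)=0$. The function
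$$\psi_v=h-h_v\circ\pi_\omega$$
is locally constant on the open set $O\cap\pi_\omega^{-1}(\Gamma_v)$. If $e$ runs from $v_0$ to $v_1$, then $h_{v_0}-h_{v_1}=\alpha_e$ on $\Gamma_e$. Hence

$$\psi_{v_1}=\psi_{v_0}+\alpha_e\qquad\text{on }O\cap U_{\omega e}.\tag{6.4}$$

*Step 1: cycles at different levels of $\psi_v$ are unlinked.* Let $e\ne f$ meet at $v$. Let $\gamma$ be a cycle in $O\cap U_{\omega e}\cap\{\psi_v=z\}$, and $\gamma'$ a cycle in $O\cap U_{\omega f}\cap\{\psi_v=z'\}$, where $z\ne z'$.

The set $O'=\{\psi_v=z'\}$ is open. The set $O'\cap C_e$ is closed in $O$, because $C_e$ is closed and lies in $\pi_\omega^{-1}(\Gamma_v)$. Now $\gamma'$ bounds a 2-chain in $O$. After subdivision, write that chain as $\Omega_1+\Omega_2$, with $\Omega_1$ in $O'$ and $\Omega_2$ in $O\setminus(O'\cap C_e)$.

The chain $\Omega_1$ misses $\gamma$, so $\operatorname{lk}(\gamma,\operatorname{bd}\Omega_1)=0$. The cycle $\operatorname{bd}\Omega_2=\gamma'-\operatorname{bd}\Omega_1$ lies in $O'\setminus C_e$, so $\operatorname{lk}(\gamma,\operatorname{bd}\Omega_2)=0$ by proposition 6.1(c). Thus $\operatorname{lk}(\gamma,\gamma')=0$.

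*Step 2: a dimension bound at each vertex.* For $e\in\mathcal F$, partition $O\cap U_{\omega e}$ into the level sets of $\psi_v$, where $v$ is an end of $e$. By (6.4), both ends give the same partition. The space $H_{\omega e}(O)$ is the sum of the images of the homology of these level sets. Choose a subspace of each image so that the sum becomes direct.

Write $H_{e,v}(z)$ for the chosen subspace belonging to the level $\psi_v=z$, and put
$$n_v(z)=\max\{\dim H_{e,v}(z):\ e\in\mathcal F,\ v\in e\},$$
an empty maximum being zero. We claim that

$$\sum_zn_v(z)\le N.\tag{6.5}$$

For each $z$ with $n_v(z)>0$, select one edge attaining the maximum. Let $H^*_e$ be the direct sum of the $H_{e,v}(z)$ over those $z$ for which $e$ was selected. By step 1 and proposition 6.1(d),
$$\beta_v(H^*_e,H^*_f)=0\qquad\text{when }l(e)<l(f).$$
Suppose $\sum_f\nu_f=0$ with $\nu_f\in H^*_f$ not all zero, and let $\nu_e$ be the nonzero term with the smallest label. Then $0=\beta_v(\nu_e,\sum_f\nu_f)=\beta_v(\nu_e,\nu_e)>0$, which is absurd. So the $H^*_e$ are independent subspaces of $R^{\mathcal E}$, and (6.5) follows.

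*Step 3: counting.* Put $n(z)=\sum_vn_v(z)$, so that $\sum_zn(z)\le N|V|$. For $e\in\mathcal F$, equation (6.4) gives
$$\sum_z\min\{n(z),n(z+\alpha_e)\}\ge\dim H_{\omega e}(O)\ge N/8 .$$
Sum over $e\in\mathcal F$, and apply proposition 2.3 to each of the sets $\{z:n(z)\ge j\}$, $j=1,2,\dots$. The result is
$$N^2/64<N|V|\log_2(N|V|),$$
contrary to (4.1). ■

*Proof of theorem 1.2(c).* Suppose a point of $Z$ has an open neighborhood $\mathcal U$ in $E$ homeomorphic to $R^n$ or to a closed half-space of $R^n$. Then $n\le3$. Otherwise $\mathcal U$ would contain an embedded 3-sphere, and evaluating $\theta/|\theta|$ on its antipodal pairs would give an odd mapping $S^3\to S^2$, contrary to the Borsuk–Ulam theorem.

By proposition 6.1(a), some $U_\omega$ has compact closure in $\mathcal U$. For $i=1,\dots,4$, let $O_i$ consist of the points of $\mathcal U$ none of whose $n$ coordinates belongs to $\varepsilon(\mathbb Z+i/4)$. The four sets cover $\mathcal U$, since each coordinate excludes at most one value of $i$. Each $O_i$ is a disjoint union of relatively open convex cells, so it is simple.

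The mapping $\pi_\omega$ extends continuously to the closure of $U_\omega$. For small $\varepsilon$ it therefore sends the part of each cell lying in $U_\omega$ into a contractible subset of $\Gamma$. Fix such an $\varepsilon$. Then $H_\omega(O_i)=0$ for all $i$, so no $O_i$ captures $\omega$.

On the other hand, consider all extensions $\omega'$ of $\omega$ of one sufficiently large length. By proposition 6.1(a) and (c), each $U_{\omega'}$ is a subset of $U_\omega$ of small diameter, and so it lies in one of the $O_i$. By proposition 6.1(b) this $O_i$ captures $\omega'$, because $\dim H_1(\Gamma)\ge N-|V|\ge N/8$.

If each of the $N$ one-letter extensions of a word is captured by one of the four sets, then a single set captures at least $N/4$ of them. By proposition 6.2 it captures the word itself. Descending induction on the length shows that some $O_i$ captures $\omega$. This contradiction completes the proof. ■
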